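# The Losing Adapter Gets a Head Start: Exact Learning Times for LoRA Beyond the Adapter Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

When a two-layer matrix factorization is fine-tuned with one LoRA adapter per layer from small initialization, one adapter outgrows the other. We ask when the losing adapter takes over if the update is too large for the winner's rank $r$. For aligned, ordered spectra with comparable imbalances, we determine the entire limiting trajectory of gradient flow from the standard random initialization, for every $r$. The winner learns the first $r$ singular directions and the loser learns up to $r$ more. However, the loser can learn them earlier than its own growth rates would allow. Each time the winner learns a direction, its vanishing misalignment copies the loser's progress into the remaining directions. The resulting head start is of leading order, and we give it in closed form through order statistics of the gaps between the two adapters' rates. As a consequence, random initialization can be faster, by an arbitrarily large factor, than a perfectly aligned initialization that reaches the same solution. Speeding up the winner can also delay the end of training.

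## 1 INTRODUCTION

Low-Rank Adaptation (LoRA; Hu et al., 2022) freezes each pre-trained matrix $W_i$ and trains a rank-$r$ correction $B_iA_i$. Xu et al. (2025) analyzed its gradient flow (GF) in two-layer matrix factorization (MF). For a rank-one update they found a race: one adapter outgrows the other by a power of the initialization scale $\alpha$, and the loser can be treated as an error term. With a spectral initialization they also handled updates of rank at most $r$. In both cases a single adapter has room for the whole update. This suggests a question:

> *If the update has rank larger than $r$, when does the losing adapter learn what the winner cannot hold?*

There is an obvious guess. On every plateau of the loss, the losing adapter grows along an unlearned direction $k$ at one fixed rate $\mu_k$. Starting from size $\alpha$, it should therefore need time $\mu_k^{-1}\log(1/\alpha)$. We show that this guess is wrong on an open set of problems, and we find the correct law.

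**Contributions.**

1. Under the assumptions of §2, we determine which adapter learns each direction and when, for every $r$ and every update rank above $r$ (Theorem 3.1). The two adapters together reach the best rank-$2r$ approximation of the update.
2. We identify the mechanism behind the learning times. The losing adapter learns its directions from random seeds that were initially placed on other directions, and the winner moves them. We determine which seeds these are.
3. We give an exact criterion for the obvious guess to be correct, show that it can be off by an arbitrarily large factor, and show that a faster winner can delay the loser (§4).

### 1.1 Related Work

**Theory of LoRA.** Our model, alignment assumption and imbalance ratio come from Xu et al. (2025), the closest work. Zeng and Lee (2024) prove that, under non-singularity conditions, adapters in different layers of a linear network can pool their ranks. Their result concerns existence rather than training. Zhang et al. (2025) analyze alignment and convergence for one adapter whose rank is at least that of the update. Rushka and Klabjan (2026) allow a larger update, with one adapter and spectral initialization. None of these works describes a hand-over between adapters.

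**Incremental Learning.** Staircase loss curves at small initialization are well studied in linear models (Saxe et al., 2014; Jacot et al., 2021; Jin et al., 2023; Pesme and Flammarion, 2023). Kunin et al. (2025) predict jump times by accumulating the independent growth of dormant units over the plateaus. For diagonal tensors of order at least three, Yarotsky et al. (2026) prove that GF is a greedy matching driven by independent clocks. Carried over to our model, both principles give the guess above. They miss a contribution that is made during the jumps. Off-diagonal modes that peak during jumps were observed numerically in deep linear networks by Corlouer et al. (2026).

**Techniques.** Tracking exponents along a chain of saddles is classical for heteroclinic networks (Krupa and Melbourne, 1995; Bakhtin, 2011). So is the linear equation satisfied by the minors of a matrix solution (Muldowney, 1990). The picture of minors as non-intersecting paths goes back to Lindström (1973).

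### 1.2 Notation

Let $N=\log(1/\alpha)$, and call $s=t/N$ the slow time. A dot means $d/dt$ and a prime means $d/ds$. We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. On a given interval of slow time:

- $f\lesssim\alpha^{\phi}$ means that, for every $\epsilon>0$, $|f|\le\alpha^{\phi(s)-\epsilon}$ throughout the interval once $\alpha$ is small.
- $f\asymp\alpha^\phi$ means that, in addition, $|f|\ge\alpha^{\phi(s)+\epsilon}$.
- $f\ll\alpha^\phi$ means that $f\lesssim\alpha^{\phi+c}$ for some $c>0$. We call $f$ *negligible* if $f\ll1$.

## 2 PRELIMINARIES

Given pre-trained weights $W_1,W_2$ and a target $W_2W_1+\Delta Y$, we run GF on

$$L=\tfrac12\big\|W_2W_1+\Delta Y-(W_2+B_2A_2)(W_1+B_1A_1)\big\|_F^2 ,$$

where each $B_i$ has $r$ columns. The initialization is the standard one: $B_i(0)=0$ and $A_i(0)=\alpha\Xi_i$, where the entries of $\Xi_1,\Xi_2$ are independent standard Gaussians. We fix $\Xi_1,\Xi_2$ and let $\alpha\to0$.

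**Assumption 2.1 (Alignment).** There are orthogonal matrices $U,O,V$, with columns $\mathbf u_k,\mathbf o_k,\mathbf v_k$, such that

$$W_2=U\,\mathrm{diag}(p)\,O^\top,\qquad W_1=O\,\mathrm{diag}(q)\,V^\top,\qquad \Delta Y=U\,\mathrm{diag}(\sigma)\,V^\top .$$

The diagonal matrices are nonnegative and may be rectangular. We have $\sigma_k>0$ exactly for $k\le K$, where $K>r$.

Near the origin, the first and second adapters grow along direction $k$ at rates

$$\lambda_k=\sigma_kp_k\qquad\text{and}\qquad\mu_k=\sigma_kq_k .$$

For $k\le K$, define the *gap* $g_k=\lambda_k-\mu_k$ and the imbalance ratio $\delta_k=q_k/p_k$.

**Assumption 2.2 (Order).** We have $\sigma_1\ge\dots\ge\sigma_K$. On $k\le K$, both $\lambda_k$ and $\mu_k$ are strictly decreasing, and $0<\delta_k<1$.

**Assumption 2.3 (Comparable imbalances).** Either $r=1$, or $\max_{k\le K}(1-\delta_k)<2\min_{k\le K}(1-\delta_k)$.

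Assumption 2.2 holds when the three spectra are sorted in the same order, the pre-trained singular values are distinct, and the first adapter is the faster one in every direction. Assumption 2.3 holds if all $\delta_k\le1/2$. It also holds if $\delta_k$ is any constant below one, as in the MF experiments of Xu et al. (2025).

We call a problem *non-degenerate* if the gaps are distinct and finitely many explicit integrals $I_{jk}$, defined in (4), are nonzero. By Lemma A.1, this holds for Lebesgue-almost every $(p,q,\sigma)$ satisfying the assumptions. It holds for every problem with distinct gaps and $\|\Delta Y\|<\min_{k\le K}p_k\cdot\min_{k\le K}q_k$.

### 2.1 Challenges in the Analysis

**Small terms determine the times.** A component of size $\alpha^c$ needs time proportional to $c\log(1/\alpha)$ to become visible. It is therefore not enough to bound the misalignment. We need its exact order, and we must show that its effect does not cancel.

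**Entries do not determine rank.** The largest contributions to different directions of the second adapter can all be parallel. Its later learning times then depend on subleading terms, which we recover from minors.

## 3 LEARNING DYNAMICS BEYOND THE ADAPTER RANK

### 3.1 Main Theorem

Let $\bar K=K\wedge2r$, $\tau_0=0$ and $\tau_k=1/\lambda_k$, with $\tau_k=\infty$ for $k>K$. For $j\le r<k\le\bar K$, let

$$\gamma_{jk}=\text{the }(r+1-j)\text{-th largest of }g_j,g_{j+1},\dots,g_{k-1}.$$

Set $T_k=\tau_k$ for $k\le r$, set $T_k=\infty$ for $k>\bar K$, and define

$$T_k=\frac1{\mu_k}\Big(1-\underbrace{\sum_{j=1}^r(\tau_j-\tau_{j-1})\,(g_k-\gamma_{jk})_+}_{\text{head start}}\Big),\qquad r<k\le\bar K. \tag{1}$$

Lemma A.2 shows that $T_1<\dots<T_{\bar K}$. Finally, for $m\le\bar K-r$ and $j\le r+1$, let $S_j^m$ be the set of the $m$ indices in $\{j,\dots,r+m\}$ with the smallest gaps.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold and let the problem be non-degenerate. For almost every $(\Xi_1,\Xi_2)$, at time $t=s\log(1/\alpha)$ and as $\alpha\to0$,*

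$$W_2B_1A_1\to\sum_{k\le r,\;T_k<s}\sigma_k\mathbf u_k\mathbf v_k^\top,\qquad B_2A_2W_1\to\sum_{k>r,\;T_k<s}\sigma_k\mathbf u_k\mathbf v_k^\top,\qquad L\to\tfrac12\sum_{T_k>s}\sigma_k^2 .$$

*The convergence is uniform on closed subsets of $[0,\infty)$ that contain no $T_k$. Moreover, for $s>T_{r+m}$, the span of $A_2\mathbf o_{r+1},\dots,A_2\mathbf o_{r+m}$ converges to the span of the seeds $\{\Xi_2\mathbf o_l:l\in S_1^m\}$.*

The proof is in Appendix B.

**Interpretation of the Learning Times.** While the first adapter is working on direction $j$, the second one effectively grows along direction $k$ at rate

$$\max(\mu_k,\ \lambda_k-\gamma_{jk}).$$

Once the first adapter is full, this rate returns to $\mu_k$. Direction $k$ is learned when the integrated rate reaches one. The index $r+1-j$ in the order statistic is the rank that the first adapter has left.

### 3.2 Proof Strategy of the Filling Phase

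The filling phase lasts until shortly after $T_r$. We first explain (1) informally.

Put $d_k(s)=(1-\lambda_ks)_+$. Along direction $j$, the first adapter has size $\alpha^{d_j}$, and the second adapter's own seed has grown to $\alpha^{d_j+g_js}$. Thus the seed accumulates a *lag* at rate $g_j$. When the first adapter learns direction $j$, it is misaligned by $\alpha^{d_k}$ toward each later direction $k$. The residual then has a $(k,j)$ entry of that size, which copies the seed into direction $k$ *with the same lag*.

To span $m$ new directions, $m$ independent seeds must occupy distinct directions at all times. Their total lag is smallest if they occupy $S_j^m$ during $(\tau_{j-1},\tau_j)$. Subtracting the total lag of $m-1$ seeds from that of $m$ seeds gives (1).

**Coordinates.** Rotate by $U,O,V$ and pad with zeros, so that $W_1,W_2,\Delta Y$ are square and diagonal. The padded coordinates remain zero. Number the rank-one components, or *slots*, of the first adapter $1,\dots,r$, and those of the second $r+1,\dots,2r$. Let $z_{ik}=(a_{ik},b_{ik})$ be the $k$-th coordinates of the row of $A$ and the column of $B$ that form slot $i$. We call the entries $z_{kk}$, $k\le\bar K$, *pivots*. Put $\kappa_k=p_k$ for $k\le r$ and $\kappa_k=q_k$ for $k>r$.

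GF commutes with orthogonal changes of the slots within an adapter. Since $S_1^1\subset S_1^2\subset\cdots$, we may almost surely arrange the following:

- For $i\le r$, we have $a_{ik}(0)=0$ if $k<i$, and $a_{ik}(0)\neq0$ if $i\le k\le K$.
- For each $m$, the columns of $A_2(0)$ indexed by $S_1^m$ span the first $m$ coordinate vectors.

**Definition.** The flow is *on schedule up to $s_1$* if the following hold on $[0,s_1]$.

1. The parameters are bounded uniformly in $\alpha$. All non-pivot entries, and the differences $a_{kk}-b_{kk}$ of the pivots, are negligible.
2. Each pivot $z_{kk}$ is negligible on compact subsets of $\{s<T_k\}$ and is $\asymp1$ on $\{s\ge T_k\}$. Also, $a_{kk}^2\to\sigma_k/\kappa_k$ uniformly on compact subsets of $\{s>T_k\}$.

Write $e_k(s)=\mu_k(T_k-s)_+$ for $r<k\le\bar K$.

**Proposition 3.2.** *For some $\bar s\in(\tau_r,\tau_{r+1})$, the flow is on schedule beyond $\bar s$, and at time $\bar s$,*

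$$\det(a_{ik}+b_{ik})_{r<i,k\le r+m}\asymp\alpha^{e_{r+1}+\dots+e_{r+m}}\qquad(m\le\bar K-r).$$

The proof is in Appendix C.

### 3.3 Proof Strategy of the Overflow Phase

After $\bar s$, the second adapter becomes macroscopic one slot at a time. We remove each saturated slot by a Schur complement and show that no further transfer changes the dominant minors. The pivots therefore saturate at the times encoded in Proposition 3.2.

**Proposition 3.3.** *The flow is on schedule beyond $T_{\bar K}$.*

The proof is in Appendix D.

## 4 COMPARISON WITH SPECTRAL INITIALIZATION

Suppose that each slot is aligned from the start with the direction it will learn: $a_{kk}(0)=\alpha$ for $k\le\bar K$, and all other entries are zero. This adapts the spectral initialization of Xu et al. (2025) to the allocation of Theorem 3.1. The directions decouple, and direction $k>r$ is learned at slow time $1/\mu_k$.

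**Corollary 4.1.** *In the setting of Theorem 3.1, let $r<k\le\bar K$.*

1. *We have $T_k\le1/\mu_k$, with equality if and only if at least $r$ of $g_1,\dots,g_{k-1}$ exceed $g_k$.*
2. *The ratio $\mu_kT_k$ can be arbitrarily small, already for $r=1$ and $K=2$.*
3. *Replace $W_2$ by $cW_2$ with $c>1$, keep $\Delta Y$ fixed, and suppose that the new problem is non-degenerate. This multiplies every $\lambda_l$ by $c$ and changes no $\mu_l$. If $T_k<1/\mu_k$, it strictly increases $T_k$.*

*Proof.* (1) The number $\gamma_{jk}$ is also the $(k-r)$-th smallest of $g_j,\dots,g_{k-1}$, so it is nondecreasing in $j$. The head start therefore vanishes exactly when $g_k<\gamma_{1k}$.

(2) For $0<\epsilon<1/3$, take $p=(1,1-\epsilon)$, $q=(1-\epsilon,\epsilon)$ and $\sigma_1=\sigma_2=\epsilon/2$. This problem is non-degenerate by Lemma A.1, and $\mu_2T_2=3\epsilon$.

(3) The assumptions are preserved. The head start is a sum of positive parts of order statistics of the numbers

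$$(\tau_j-\tau_{j-1})\big[\lambda_k-\lambda_l+(\mu_l-\mu_k)/c\big],\qquad j\le l<k,$$

where $\tau$ and $\lambda$ keep their original values. Each of these numbers strictly decreases in $c$. ∎

**Examples.** Pre-training by GF conserves $W_2^\top W_2-W_1W_1^\top$. Suppose that $p_k^2-q_k^2$ is a positive constant and that $\sigma_1=\dots=\sigma_K$. Then the gaps increase, so *every* overflow direction has a head start.

For a numerical instance, take $r=2$, $\sigma=(1,1,1,1)$, $p=(20,19,18,17)$ and $q=(10,7,4,1)$. Then $(T_3,T_4)=(151/760,\,151/190)$, whereas the aligned initialization needs $(1/4,\,1)$. Directions 3 and 4 are learned from the seeds of directions 1 and 2.

## 5 CONCLUSION

For rank-one updates, misalignment enters the analysis of LoRA as an error. Beyond the adapter rank, it also carries the losing adapter's progress from one direction to another, and (1) gives the exact time saved.

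Our result concerns the limit $\alpha\to0$ at fixed dimensions, and we have not quantified corrections at finite $\alpha$. We also do not treat unordered spectra, or $r\ge2$ without Assumption 2.3. In those cases we expect further transfers, and (1) may need additional terms.

# Supplementary Materials

## A Preliminary Lemmas

### A.1 Transfer coefficients

For $j\le r$ and $j<k\le K$, define on $\mathbb R$

$$x_j(t)=\Big(\frac{\sigma_j/p_j}{1+e^{-2\lambda_jt}}\Big)^{1/2},\qquad y_j=x_j^{\delta_j}e^{x_j^2/(2p_j)}.$$

These satisfy $\dot x_j=(\lambda_j-p_j^2x_j^2)x_j$ and $\dot y_j=(\sigma_j-p_jx_j^2)(q_j+x_j^2)y_j$. The system

$$\dot a=\lambda_kb-p_j^2x_j^2a,\qquad \dot b=\lambda_ka-p_k^2x_j^2b \tag{2}$$

has a unique solution with $e^{-\lambda_kt}(\hat a,\hat b)=(1,1)+O(e^{2\lambda_jt})$ as $t\to-\infty$, obtained by Volterra iteration from $-\infty$. This solution is positive because the off-diagonal coefficients are positive. It is bounded because the coefficient matrix converges exponentially, as $t\to\infty$, to a symmetric matrix with negative trace and determinant $p_k^2(\sigma_j^2-\sigma_k^2)\ge0$. Set

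$$h_{jk}=x_j\big[(p_jq_k-\sigma_k)\hat a+\big(p_kq_j-\sigma_j+(p_j+p_k)x_j^2\big)\hat b\big], \tag{3}$$

$$I_{jk}=\int_{\mathbb R}e^{-\mu_kt}\,h_{jk}(t)\,y_j(t)\,dt . \tag{4}$$

The integrand decays exponentially at both ends.

**Lemma A.1.** *If $\sigma_1<\min_{k\le K}p_k\cdot\min_{k\le K}q_k$, then every $I_{jk}$ is positive. In general, all $I_{jk}$ are nonzero for the update $\epsilon\Delta Y$, for every $\epsilon>0$ outside a discrete set. In particular, almost every problem is non-degenerate.*

*Proof.* Under the first condition, $h_{jk}>0$. Scaling $\sigma$ by $\epsilon$ replaces $x_j(t)$ by $\sqrt\epsilon\,x_j(\epsilon t)$ and $(\hat a,\hat b)(t)$ by $(\hat a,\hat b)(\epsilon t)$. Hence $I_{jk}$ becomes $\epsilon^{(\delta_j-1)/2}$ times an entire function of $\epsilon$. The value of that function at zero is

$$\int_{\mathbb R} e^{-\mu_kt}x_j^{1+\delta_j}(p_jq_k\hat a+p_kq_j\hat b)\,dt>0 .$$

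Its zeros are therefore isolated. The last claim follows from Fubini's theorem, since equality of two gaps also defines a null set. ∎

### A.2 The schedule

If $j\notin S_j^m$, then $S_{j+1}^m=S_j^m$. Otherwise $S_{j+1}^m$ is obtained by removing $j$ and adding one index $k>j$ that belongs to no earlier $S_i^m$. In that case we say that $k$ *replaces* $j$. The last set is $S_{r+1}^m=\{r+1,\dots,r+m\}$.

**Lemma A.2.** *We have $\tau_{r+1}<T_{r+1}<\dots<T_{\bar K}$ and $e_k(\tau_r)>d_k(\tau_r)$. Moreover,*

$$\sum_{k=r+1}^{r+m}e_k(\tau_r)=\sum_{k=r+1}^{r+m}d_k(\tau_r)+\sum_{j=1}^r(\tau_j-\tau_{j-1})\sum_{l\in S_j^m}g_l. \tag{5}$$

*Proof.* By (1),

$$\begin{aligned}\mu_k(T_k-\tau_r)&=1-\sum_j(\tau_j-\tau_{j-1})\max(\mu_k,\lambda_k-\gamma_{jk})\\&=d_k(\tau_r)+\sum_j(\tau_j-\tau_{j-1})\min(g_k,\gamma_{jk}).\end{aligned}$$

The first expression increases with $k$, because $\gamma_{j,k+1}\ge\gamma_{jk}$. The second exceeds $d_k(\tau_r)=\lambda_k(\tau_k-\tau_r)$. Since $\mu_k$ decreases and $\mu_k<\lambda_k$, the inequalities follow. For $k=r+m$, the gap sums over $S_j^m$ and $S_j^{m-1}$ differ by $\min(g_k,\gamma_{jk})$. Summing over $m$ gives (5). ∎

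### A.3 Comparison and continuation

We repeatedly use variation of constants in the following form. Suppose that $\frac d{dt}|u|\le\rho_\alpha|u|+|w|$, where $\rho_\alpha$ is uniformly bounded and $\limsup_{\alpha\to0}\rho_\alpha\le-\phi'$ for almost every $s$. If $w\lesssim\alpha^\phi$, and $u\lesssim\alpha^\phi$ initially, then $u\lesssim\alpha^\phi$ throughout. This holds because $\int(\rho_\alpha+\phi')_+\,dt=o(N)$.

**Parity.** View $z_{ik}$ as an edge between slot $i$ and direction $k$. The loss is unchanged if we flip the signs of all entries at any one vertex. Hence each of its monomials has even degree at every vertex. Let $E$ be the residual, and let $G=E(W_1+B_1A_1)^\top$. The same symmetries give:

- **(P1)** Every monomial of $\dot z_{ik}$ contains a path from slot $i$ to direction $k$.
- **(P2)** For $k\ne l$, every monomial of $G_{kl}$ contains a path from direction $k$ to direction $l$.

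Indeed, the two named vertices are the only ones of odd degree. In particular, the off-diagonal entries of $G$ are negligible while the flow is on schedule.

Call nonnegative edge weights $\phi_{ik}$ *metric* if

$$\phi_{ik}-\phi_{i'k}\le\phi_{il}+\phi_{i'l}\quad\text{for all }i,i',k,l. \tag{6}$$

By induction on length, every path from $i$ to $k$ then has weight at least $\phi_{ik}$.

For $s<T_i\wedge T_k$, let $\rho_{ik}(s)$ equal $\lambda_k$ if $i\le r$ and $\mu_k$ if $i>r$. For later $s$, let $\rho_{ik}(s)=0$.

**Lemma A.3 (Comparison).** *Let the flow be on schedule up to $s_1\le T_{\bar K}$. Let $\phi(s)$ be metric, continuous, piecewise linear and nonincreasing on $[s_0,s_1]$. Suppose that $\phi_{ik}'\le-\rho_{ik}$ wherever $\phi_{ik}>0$, and that $\phi_{kk}=0$ for $s\ge T_k$. If $z_{ik}\lesssim\alpha^{\phi_{ik}}$ for all $i,k$ at $s_0$, then the same holds on $[s_0,s_1]$.*

*Proof.* We may assume that $[s_0,s_1]\subset[T_{j-1},T_j]$. First let $s_1<T_j$. The vector $u$ of all entries other than the first $j-1$ pivots is then at most $\alpha^c$, for some $c>0$. By (P1), the set $u=0$ is invariant, so

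$$\dot u=-\mathcal Hu+w.$$

Here $\mathcal H$ is the Hessian in $u$ at $u=0$, and each monomial of $w$ has at least two factors from $u$.

By parity, $\mathcal H$ couples $z_{ik}$ only to itself and, if $i,k<j$, to $z_{ki}$. In the latter case (6) gives $\phi_{ik}=\phi_{ki}$. For $s>T_{j-1}$, $\mathcal H$ converges to the Hessian at a point that fits the first $j-1$ directions. Its blocks are as follows.

- The blocks with $i<j$ are positive semidefinite. The change in the model, $W_2B_1A_1+B_2A_2(W_1+B_1A_1)$, has rank at most the number of slots in use. By Eckart–Young, the limit point therefore minimizes $L$ among all points that use only slots $i<j$.
- For $i\ge j$, the entry $z_{ik}$ alone changes only the $(k,k)$ entry of the model. Its second-order contribution to $L$ is $-\rho_{ik}a_{ik}b_{ik}$.

Thus the limiting growth rate of each block is at most $\rho_{ik}$.

Put $\phi^M=\min(\phi,M-\lambda_1s)$. The bound $u\lesssim\alpha^{\phi^M}$ holds entrywise for $M=0$. Suppose that it holds for some $M$, and consider a monomial of $w_{ik}$ together with its path. If $\phi^M=\phi$ on every factor from $u$ along the path, the monomial is $\lesssim\alpha^{\phi_{ik}}$. Otherwise one factor is $\lesssim\alpha^{M-\lambda_1s}$ and another is at most $\alpha^c$. Hence $w\lesssim\alpha^{\phi^{M+c}}$. Variation of constants gives the same bound for $u$, the bound being trivial where $\phi_{ik}=0$. After finitely many steps, $\phi^M=\phi$.

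To reach $s_1=T_j$, let $\phi^*=\phi(T_j)$ and $\omega=\max|z_{ik}|^{1/\phi^*_{ik}}$, where the maximum is over edges with $\phi^*_{ik}>0$. While $\omega\le1$, (P1) gives $|\dot z_{ik}|\le C\omega^{\phi^*_{ik}}$, and hence $\dot\omega\le C'\omega$. So $\omega\lesssim\alpha^{1-C'\eta}$ on $[T_j-\eta,T_j]$. Let $\eta\to0$. ∎

Let $s_*$ be the supremum of the times up to which the flow is on schedule. Since $|\dot z|\le C|z|$ near the origin, $s_*>0$.

**Lemma A.4 (Continuation).** *Let the flow be on schedule up to every time below $s_1\in(0,T_{\bar K}]$, and let $j$ be the number of indices $k\ge1$ with $T_k\le s_1$. Suppose that there is one $c>0$ such that, at every $s<s_1$ close to $s_1$:*

1. *All entries other than the first $j$ pivots are $\lesssim\alpha^c$.*
2. *If $s_1=T_j$, both $z_{jj}$ and $a_{jj}+b_{jj}$ are $\asymp\alpha^{\kappa_j\sigma_j(T_j-s)}$.*

*Then $s_*>s_1$.*

*Proof.* Take $c\le1$. GF conserves $\sum_k(a_{ik}^2-b_{ik}^2)=O(\alpha^2)$ for each slot. At time $s_1-\eta$, each of the first $j$ pivots therefore satisfies

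$$|a_{kk}-b_{kk}|^2\le\alpha^{-o(1)}|a_{kk}^2-b_{kk}^2|\lesssim\alpha^{2c}.$$

So the state is within $\alpha^{c-o(1)}$ of a point whose only nonzero entries are $a_{kk}=b_{kk}$, $k\le j$. From that point, each pivot solves $\dot x=\kappa_k(\sigma_k-\kappa_kx^2)x$. These solutions are bounded, and saturated pivots remain saturated. If $s_1=T_j$, condition 2 makes pivot $j$ saturate at slow time $T_j+o(1)$. For small $\eta$, Gronwall's inequality keeps the true solution within $\alpha^{c/2}$ of this one on $[s_1-\eta,s_1+\eta]$. ∎

## B Proof of Theorem 3.1

By Proposition 3.3, the flow is on schedule up to some $s_1>T_{\bar K}$. This gives the three limits on $[0,s_1]$. The statement about seeds follows from the choice of slots in §3.2.

At time $s_1$, the state approaches a finite set of points, which differ by signs and realize a best rank-$2r$ approximation of $\Delta Y$. By Eckart–Young, these points are global minimizers of $L$. Every local minimizer of a real analytic function is a Lyapunov stable equilibrium of its gradient flow (Absil and Kurdyka, 2006). The limits therefore hold uniformly for $s\ge s_1$. ∎

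## C Proof of Proposition 3.2

By Assumption 2.3, we can choose $0<\beta<\bar\beta<\theta\le1$ such that

$$\beta\lambda_k<g_k<\bar\beta\lambda_k\quad(k\le K),\qquad \theta=2\beta\ \text{ if }r\ge2,\qquad\theta=1\ \text{ if }r=1 .$$

By Lemma A.2, we can fix $\bar s\in(\tau_r,\tau_{r+1})$ such that

$$(1-\beta)\bar s\le\tau_r,\qquad e_k(\bar s)>d_k(\tau_r)\quad(r<k\le\bar K). \tag{7}$$

For $l\le r$ and $l\le k$, put $D_{lk}(s)=(1-\theta)d_k(s)+\theta d_k(s\wedge\tau_l)$.

### C.1 The first adapter

**Lemma C.1.** *We have $s_*>\bar s$. On $[0,\bar s]$, $z_{ik}\lesssim\alpha^{\phi_{ik}}$, where*

$$\phi_{ik}=\begin{cases}D_{ik},& i\le r,\ i\le k,\\ d_k+\theta\,d_i(\tau_k),& k<i\le r,\\ d_k+\beta(1-d_k),& i>r.\end{cases} \tag{8}$$

*For $l<k$, both $G_{kl}$ and $G_{lk}$ are $\lesssim\alpha^{d_l+d_k}$, and they are $\lesssim\alpha^{D_{lk}}$ for $s\ge\tau_l$.*

*Proof.* We first check (6). If $r=1$, then (7) gives $0\le\phi_{2k}-\phi_{1k}\le\beta\le\phi_{2l}$, which suffices.

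Let $r\ge2$. The numbers $\pi_{ik}=|\lambda_i-\lambda_k|/\max(\lambda_i,\lambda_k)$, with $0/0=0$, form a pseudometric. We have $\phi_{ik}=(1-\theta)d_k+\theta\chi_{ik}$, where

$$\chi_{ik}=\pi_{ik}+\lambda_k(\tau_{i\wedge k}-s)_+\quad(i\le r),\qquad \chi_{ik}=\tfrac12(1+d_k)\quad(i>r).$$

It suffices to check (6) for $\chi$. Note that $\chi_{ik}\ge d_k$.

- If $i,i'\le r$, the right side is at least $\pi_{ii'}$. The left side is at most $\pi_{ik}-\pi_{i'k}$ if $i'\ge i\wedge k$, at most $0$ if $i'<i\le k$, and at most $\pi_{ik}$ if $i'<k<i$. Each of these is at most $\pi_{ii'}$.
- If $i>r$, the left side is at most $\frac12\le\chi_{il}$.
- If $i\le r<i'$ and $i\le k$, the left side is at most $\frac12\le\chi_{i'l}$.
- If $k<i\le r<i'$, the left side is $\pi_{ik}+(d_k-1)/2$. For $l\ge k$, this is at most $(1+d_k)/2\le\chi_{i'l}$. For $l<k$, it is at most $\pi_{il}\le\chi_{il}$.

The slope conditions of Lemma A.3 follow from (8) and $\mu_k\le(1-\beta)\lambda_k$. Also, $\phi_{ik}(0)=1$ except on entries that vanish initially. So the bound on $z$ holds up to every $s<s_*$ with $s\le\bar s$.

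For $j\le r$, the variable $x=(a_{jj}+b_{jj})/2$ satisfies

$$\dot x=(\lambda_j-p_j^2a_{jj}b_{jj})x+w. \tag{9}$$

By parity, each monomial of $w$ has at least two non-pivot factors and contains an entry of direction $j$. Hence $w\ll\alpha^{d_j}$. The coefficient in (9) converges boundedly to $\lambda_j\mathbf 1[s<\tau_j]$, so $x\asymp\alpha^{d_j}$. If $s_*\le\bar s$, Lemma A.4 would apply with $s_1=s_*$, a contradiction.

Finally, (P2) bounds $G_{kl}$ and $G_{lk}$ with exponent $\min_i(\phi_{il}+\phi_{ik})\ge d_l+d_k$. Let $s\ge\tau_l$. For $r\ge2$, the second bound follows from $\chi_{il}+\chi_{ik}\ge\pi_{lk}=d_k(\tau_l)$. For $r=1$, it follows from $\phi_{2k}\ge\phi_{1k}=D_{1k}$. ∎

**Lemma C.2.** *Let $j\le r$ and $j<k\le K$. There are $t_*=N\tau_j+O(1)$ and a number $\omega\asymp\alpha^{d_k(\tau_j)}$ such that, on compact subintervals of $(\tau_{j-1},\tau_{j+1}\wedge\bar s)$,*

$$G_{jj}-\frac{\dot y_j}{y_j}(t-t_*)\ll1,\qquad G_{ll}-\mu_l\ll1\quad(l>j),$$

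$$\tfrac12(G_{kj}+G_{jk})-\omega\,h_{jk}(t-t_*)\ll\alpha^{d_k}.$$

*Proof.* By (9), $\dot x=(\lambda_j-p_j^2x^2+\varepsilon)x$ with $\varepsilon$ negligible. This equation is linear in $x^{-2}$. Solving it gives $x=\pm x_j(t-t_*)$ up to a negligible relative error, where $x_j(-t_*)=|x(0)|$.

Each monomial of $\dot z_{jk}$, $G_{kj}$ or $G_{jk}$ contains an entry of direction $k$. It is therefore $\ll\alpha^{d_k}$ unless all its other factors are among the first $j$ pivots. In that case parity forces the entry to be $z_{jk}$. Writing $z_{jk}=(a,b)$ and computing these terms, we find that, up to errors $\ll\alpha^{d_k}$, the pair $(a,b)$ solves (2) shifted by $t_*$, and

$$G_{kj}=\sigma_kxa-p_k(q_j+x^2)xb,\qquad G_{jk}=-p_jq_kxa+(\sigma_j-p_jx^2)xb .$$

Let $z_{jk}(0)=(\alpha\xi,0)$, where $\xi\neq0$. The function

$$\tfrac12\alpha\xi\big[e^{\lambda_kt_*}(\hat a,\hat b)(t-t_*)+e^{-\lambda_kt}(1,-1)\big]$$

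has this initial value up to $O(\alpha^3)$. It also solves the shifted system up to an error $\ll\alpha^{d_k}$. That system grows at rate at most $\lambda_k$, so the function differs from $z_{jk}$ by $\ll\alpha^{d_k}$. Its second summand is itself $\ll\alpha^{d_k}$ away from $s=0$. Substituting and using (3) gives the claim, with $\omega=\mp\frac14\alpha\xi e^{\lambda_kt_*}$. The formulas for the diagonal entries follow by dropping negligible terms. ∎

### C.2 Weights

Fix $m$ and write $S_j=S_j^m$. For $j\le r+1$, call $(\tau_{j-1},\tau_j)$ *stage $j$*. The following weights certify that the sets $S_j$ give the smallest total lag.

**Lemma C.3.** *There are continuous functions $\psi_k$ on $[0,\tau_{r+1}]$ that start at $1$, are linear on each stage, are constant after $\tau_k$, and satisfy:*

- *(a) In stage $j$, for $k\ge j$, we have $\psi_k'<0$. Moreover, $\mu_k+\psi_k'$ is positive if $k\in S_j$ and negative otherwise.*
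- *(b) For $l<k$, we have $\psi_k\ge\psi_l$. Moreover, $\psi_k-\psi_l\le d_k-d_l$ for $s\le\tau_l$, and $\psi_k-\psi_l<D_{lk}$ for $s>\tau_l$.*
- *(c) If $k$ replaces $j$, then $\psi_k-\psi_j=d_k$ at time $\tau_j$.*
- *(d) For $k\le r$, we have $\beta\le\psi_k(\tau_k)\le\bar\beta$.*

*Proof.* Choose $\bar\mu\in(\mu_{r+m+1},\mu_{r+m})$, and put $\Gamma_j=\max_{l\in S_j}g_l+\eta$. These thresholds are nondecreasing in $j$. Since $\Gamma_{r+1}=g_l+\eta$ for some $r<l\le r+m$, a small $\eta>0$ ensures that

$$\Gamma_j<\bar\beta\lambda_{r+1},\qquad\Gamma_j+\bar\mu<\lambda_{r+1}, \tag{10}$$

and that $g_k>\Gamma_j$ for every $k\in\{j,\dots,r+m\}\setminus S_j$. In stage $j\le k$, set $\psi_k'=-f_j(\lambda_k)$, where

$$f_j(x)=\max\big\{\bar\mu,\ (1-\bar\beta)x,\ \min(x-\Gamma_j,\,(1-\beta)x)\big\}.$$

(a) For $k>r+m$, we have $f_j\ge\bar\mu>\mu_k$. For $k\le r+m$, we have

$$\max\big(\bar\mu,(1-\bar\beta)\lambda_k\big)<\mu_k<(1-\beta)\lambda_k .$$

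So $\mu_k-f_j(\lambda_k)$ has the sign of $\Gamma_j-g_k$.

(d) For $k\le r+1$, (10) gives $f_j(\lambda_k)=\lambda_k-\max(\Gamma_j,\beta\lambda_k)$. Writing $\Gamma(s)=\Gamma_j$ in stage $j$, we obtain

$$\psi_k(\tau_k)=\int_0^1\max\big(\tau_k\Gamma(u\tau_k),\beta\big)\,du .$$

This lies in $[\beta,\bar\beta]$ and is nondecreasing in $k\le r+1$.

(b) The function $f_j$ is nondecreasing and $1$-Lipschitz, which proves the claims for $s\le\tau_l$. For $s>\tau_l$, the strict upper bound follows from $f_j(x)>(1-\theta)x$. For the lower bound, put $k'=k\wedge(r+1)$. Then $\psi_k(s)\ge\psi_{k'}(s)\ge\psi_{k'}(\tau_{k'})\ge\psi_l(\tau_l)$.

(c) Let $i\le j$. The set $S_i$ contains an index at most $j$, since otherwise it would equal $S_j$ and not contain $j$. Thus $\Gamma_i>\beta\lambda_j\ge\beta\lambda_k$. Also $k\notin S_i$, so $\lambda_k-\Gamma_i>\mu_k$. Hence $f_i(x)=x-\Gamma_i$ at both $x=\lambda_j$ and $x=\lambda_k$. Integrating up to $\tau_j$ proves the claim. ∎

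### C.3 Minors of the second adapter

Let $Z$ be the matrix with rows $Z_{k^\pm}=(a_{ik}\pm b_{ik})_{i>r}$. The equations $\dot B_2=GA_2^\top$ and $\dot A_2^\top=G^\top B_2$ become

$$\dot Z=\hat GZ.$$

The block of $\hat G$ on rows and columns $k^+,k^-$ is $\mathrm{diag}(G_{kk},-G_{kk})$. The entries between directions $k\neq l$ have the form $\frac12(\pm G_{kl}\pm G_{lk})$, and $\hat G_{k^+l^+}=\frac12(G_{kl}+G_{lk})$.

Let $X(0)=m$ and $X'=-\sum_{l\in S_j}\mu_l$ in stage $j$. Let $X$ jump by $d_k(\tau_j)$ when $k$ replaces $j$. Then $X-\sum_{l\in S_j}d_l$ is continuous, starts at zero, and has slope $\sum_{l\in S_j}g_l$. By (5),

$$X(\bar s)=\sum_{k=r+1}^{r+m}e_k(\bar s).$$

For a set $P$ of $m$ rows, let $\psi(P)$ be the sum of their weights, where row $k^\pm$ has weight $\psi_k$. For a set $Q$ of $m$ slots, define in stage $j$

$$\zeta_{P,Q}=\alpha^{\psi(S_j^+)-\psi(P)-X}\det Z_{P,Q},\qquad S_j^+=\{l^+:l\in S_j\}. \tag{11}$$

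By Lemma C.3(c), $\zeta$ is continuous in time. The next lemma completes the proof of Proposition 3.2.

**Lemma C.4.** *At time $\bar s$, $\zeta_{P,Q}\asymp1$ for $(P,Q)=(S_{r+1}^+,S_{r+1})$. All other $\zeta_{P,Q}$ are negligible.*

*Proof.* Fix $Q$ and omit it from the notation. Differentiating the minors row by row gives

$$\dot\zeta_P=\varrho_P\zeta_P+\sum_{v\in P,\;w\notin P}\pm\tilde G_{vw}\,\zeta_{P-v+w},\qquad\tilde G_{vw}=\alpha^{\psi_w-\psi_v}\hat G_{vw}.$$

The coefficients $\varrho_P$ are bounded. In stage $j$, the limiting weighted rate of row $k^\pm$ is $\pm\mu_k+\psi_k'$ for $k\ge j$, and is zero for $k<j$. By Lemma C.3(a), it is positive exactly on $S_j^+$. So $\varrho_P$ tends to zero for $P=S_j^+$, and to a negative constant for every other $P$.

By Lemmas C.1 and C.3(b), all off-diagonal $\tilde G_{vw}$ are $\lesssim1$. They are negligible on compact time intervals, except possibly in columns $w=j^\pm$ on intervals containing $\tau_j$.

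*Step 1: upper bound.* Replace the weights $\psi$ by $(1-\eta)\psi$. Since the unweighted off-diagonal entries are negligible, interpolation makes all weighted ones negligible on $[0,\bar s]$. The diagonal rates change by $O(\eta)$. Hence $\zeta\lesssim\alpha^{-C\eta}$ for every $\eta>0$, that is, $\zeta\lesssim1$.

*Step 2: inside a stage.* Away from $\tau_1,\dots,\tau_r$, all forcing terms are now negligible. So, at interior times of stage $j$, $\zeta_P$ is negligible for $P\ne S_j^+$. The remaining minor $\zeta_{S_j^+}$ changes by a factor $\asymp1$, up to a negligible additive error.

*Step 3: across $\tau_j$.* Fix $s_0$ in stage $j$, and work on $[s_0,\tau_j+\eta]$. The diagonal terms amplify by at most $\alpha^{-C\eta}$ on this interval. For small $\eta$, they therefore preserve negligibility.

A non-negligible forcing term for $\zeta_P$ can come only from a set that contains more of the rows $j^+,j^-$ than $P$ does. It follows, in this order, that:

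1. Minors containing both of these rows stay negligible.
2. Minors containing exactly one of them, other than $\zeta_{S_j^+}$, stay negligible.
3. The forcing of $\zeta_{S_j^+}$ is negligible.

If $S_{j+1}=S_j$, the dominant minor again changes by a factor $\asymp1$, up to a negligible error.

Suppose instead that $k$ replaces $j$. The only non-negligible forcing of $\zeta_{S_{j+1}^+}$ is $\pm\tilde G_{k^+j^+}\zeta_{S_j^+}$. Substitute the formulas of Lemma C.2. By Lemma C.3(b), their errors are negligible after weighting, for small $\eta$. Put $t_0=Ns_0$, $t_1=N(\tau_j+\eta)$ and $\nu=\sum_{l\in S_j\cap S_{j+1}}\mu_l$. Variation of constants gives

$$\det Z_{S_{j+1}^+}(t_1)=\pm\det Z_{S_j^+}(t_0)\,\frac{\omega\,e^{\nu(t_1-t_0)+\mu_k(t_1-t_*)}}{y_j(t_0-t_*)}\int_{t_0-t_*}^{t_1-t_*}e^{-\mu_kt}h_{jk}y_j\,dt,$$

up to an error that is negligible in the normalization (11). The integral tends to $I_{jk}\ne0$. We have $\omega\asymp\alpha^{d_k(\tau_j)}$, and $y_j(t)$ is asymptotic to a positive multiple of $e^{\mu_jt}$ as $t\to-\infty$. So the fraction is $\asymp\alpha^{X(\tau_j+\eta)-X(s_0)}$. The new dominant $\zeta$ therefore equals the old one times a factor $\asymp1$, up to a negligible error.

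Combining the stages, $\zeta_{S_{r+1}^+,Q}(\bar s)$ equals $\zeta_{S_1^+,Q}(0)$ times a factor $\asymp1$, up to a negligible error. By our choice of slots, $\zeta_{S_1^+,Q}(0)$ is a nonzero constant for $Q=\{r+1,\dots,r+m\}$, and is zero for every other $Q$. ∎

## D Proof of Proposition 3.3

Suppose, for a contradiction, that $s_*\le T_{\bar K}$. By Lemma C.1, $s_*>\bar s$. Steps 1 and 2 take place on an arbitrary compact subinterval of $[\bar s,s_*)$ that starts at $\bar s$. Step 3 obtains the uniform exponent needed in Lemma A.4.

**Step 1: the couplings stay small.** Fix $m$, and put $H=\psi_r(\bar s)$. For $s\ge\bar s$, keep $\psi_k$ constant if $k\le r$, and redefine

$$\psi_k(s)=\max\big(H,\ \psi_k(\bar s)-\mu_k(s-\bar s)\big)\qquad(k>r).$$

The weights remain nondecreasing in $k$. By Lemma C.3(b), $\psi_k(\bar s)-H<d_k(\tau_r)$. Hence (7) gives $\psi_k=H$ for $s\ge T_k$ and $r<k\le\bar K$.

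At time $\bar s$, the exponent (8) strictly exceeds $|\psi_k-\psi_{i\wedge r}|$ whenever the latter is positive:

- For $i\le r$, this is Lemma C.3(b). If $k<i$, use $\phi_{ik}=D_{ki}$.
- For $i>r\ge k$, Lemma C.3(d) gives $H-\psi_k\le\bar\beta-\beta<\beta$ when $r\ge2$. When $r=1$, the difference is zero.
- For $i,k>r$, (7) gives $\phi_{ik}\ge d_k(\tau_r)$.

For small $\eta>0$, Lemma A.3 therefore applies to the metric weights $(1+\eta)|\psi_k-\psi_{i\wedge r}|$. Using (P2), and interpolating with negligibility, we obtain

$$G_{kl}\ll\alpha^{|\psi_k-\psi_l|}\quad(k\ne l),\qquad z_{ik}\ll\alpha^{|\psi_k-H|}\quad(i>r,\ z_{ik}\text{ not a pivot}). \tag{12}$$

**Step 2: the dominant minors persist.** Put $S=\{r+1,\dots,r+m\}$, and continue (11) with the set $S$ and with $X=\sum_{k\in S}e_k$. For $r<j\le r+m$, let $J=\{r+1,\dots,j-1\}$. We claim that the following holds on $[\max(\bar s,T_{j-1}),T_j]$, within our subinterval:

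$$\text{among }P\supset J^+\text{ and }Q\supset J,\quad \zeta_{S^+,S}\asymp1\ \text{ and all other }\zeta_{P,Q}\ll1. \tag{13}$$

At the left endpoint, (13) holds by Lemma C.4 or by induction on $j$. On this interval, $Z_{J^+,J}$ is a diagonal matrix with entries $\asymp1$, plus a negligible matrix. Use index $1$ for the rows $J^+$ and the slots $J$, and index $2$ for the remaining rows and slots. Define

$$R=Z_{21}Z_{11}^{-1},\qquad Z^\circ=Z_{22}-RZ_{12}.$$

Direct differentiation gives

$$\dot Z^\circ=(\hat G_{22}-R\hat G_{12})Z^\circ .$$

The minors in (13) are, up to sign, $\det Z_{11}\asymp1$ times the minors of $Z^\circ$ of order $m-|J|$.

The directions in $J$ have weight $H$. By (12), and because $a_{ii}-b_{ii}$ is negligible, row $v$ of $R$ is $\ll\alpha^{|\psi_v-H|}$. So, after weighting, the coefficient matrix of $Z^\circ$ is diagonal up to negligible entries.

For $k\ge j$, the limiting weighted rate of row $k^+$ is

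$$\mu_k+\psi_k'=\mu_k\mathbf 1[\psi_k=H].$$

This is nonnegative and nonincreasing in $k$. All other limiting rates are nonpositive. Thus the rows $j^+,\dots,(r+m)^+$ maximize the sum of rates. The normalized minors have nonpositive limiting rates and negligible coupling, and the dominant one has limiting rate zero. Variation of constants proves (13).

Take $m=j-r$, so that the minors of $Z^\circ$ are its entries. Since $\psi_k\ge\psi_j$ for $k\ge j$, we conclude that

$$Z^\circ_{j^+,j}\asymp\alpha^{e_j},\qquad\text{all other entries of }Z^\circ\text{ in directions }k\ge j\text{ are }\ll\alpha^{e_j}. \tag{14}$$

**Step 3: continuation.** Let $s_*\in(T_{j-1},T_j]$. Call $z_{ik}$ *open* if $i,k\ge j$. Call it *closed* if it is neither open nor one of the first $j-1$ pivots.

Fix $s_0\in(\max(\bar s,T_{j-1}),s_*)$. At $s_0$, the closed entries are $\lesssim\alpha^{c_1}$ for some $c_1>0$. Apply Lemma A.3 with the constant weights $c_1\mathbf 1[i\wedge j\ne k\wedge j]$. It shows that this bound persists, with the same $c_1$, at all $s\in[s_0,s_*)$. Consequently, the open entries of $Z$ differ from those of $Z^\circ$ by $\lesssim\alpha^{2c_1}$.

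If $s_*<T_j$, then (14) bounds all open entries with the uniform exponent $\min(e_j(s_*),2c_1)>0$. Lemma A.4 gives a contradiction.

If $s_*=T_j$, choose $s_1\in(s_0,T_j)$ with $e_j(s_1)<c_1/2$. By (14), both $z_{jj}$ and $a_{jj}+b_{jj}$ are $\asymp\alpha^{e_j}$ at every $s\in[s_1,T_j)$. At $s_1$, the other open entries are $\lesssim\alpha^{e_j+c_2}$ for some $0<c_2\le c_1/2$. Assign the following weights:

| Entry | Weight |
|---|---|
| first $j-1$ pivots | $0$ |
| pivot $j$ | $e_j(s)$ |
| other open entries | $e_j(s)+c_2$ |
| closed entries | $c_1$ |

These weights are metric. A path that joins the ends of a closed edge contains a closed edge. A path that joins the ends of an open edge either contains a closed edge or consists of open edges. In the latter case it contains an edge other than $(j,j)$, unless its ends are those of $(j,j)$.

The slope conditions hold because $\mu_j\ge\mu_k$ for $k\ge j$. By Lemma A.3, every entry other than the first $j$ pivots is therefore $\lesssim\alpha^{c_2}$ at every $s\in[s_1,T_j)$. Lemma A.4 again gives a contradiction. Hence $s_*>T_{\bar K}$. ∎
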